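# Tightness of the Bayesian Cramér–Rao Bound When the Prior Matters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian Cramér–Rao bound (CRB) depends on the prior through its Fisher information, which can be learned by score matching. Classically, however, the bound is tight for Gaussian models or in limits where the prior term is negligible. This paper asks when the prior term of a non-Gaussian model both matters and gives the true minimum mean square error (MMSE). We answer the question for randomly oriented linear measurements that leave $k=o(D)$ of $D$ directions unresolved. Under moment and spectral norm bounds, the Bayesian CRB is asymptotically tight at scale $k$ if and only if the norm of the score concentrates and the Fisher information survives Gaussian smoothing of variance $O(k/D)$. Without concentration, we find the exact asymptotic MMSE. No independence, log-concavity, or smoothness of the score is assumed. For neural network score models, we show that one Fisher scoring step is asymptotically Bayes optimal when the network is accurate, and that the variance of the per-sample score matching loss decides tightness.

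## I. Introduction

The Bayesian CRB [1] bounds the error covariance of any estimator from below by $V_B=(J_P+J_D)^{-1}$, where $J_P$ is the Fisher information of the prior and $J_D$ that of the data. Scope Crafts, Zhang, and Zhao [2] showed how to learn $J_P$ from samples by score matching [3]. Their method has since been extended to unknown likelihoods [4] and to high-dimensional imaging [5].

Learning $J_P$ is most useful when it affects the bound and the bound is close to the MMSE. These requirements appear to conflict. In the denoising experiment of [2], the bound is tight at high signal-to-noise ratio, where $J_D$ dominates. With no data, it is tight only for Gaussian priors. This leads to our question: *for which priors does the prior term give the exact error, in problems where it cannot be neglected?*

### A. Tightness of Cramér–Rao Type Bounds

Equality in the Bayesian CRB requires a Gaussian posterior with constant covariance [1]. Sharpened and asymptotically tight variants [6], [7] modify the bound, and do not identify when $J_P$ itself is exact. Results on random linear measurements fall into two groups.

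The first group assumes independent coordinates. Recovering a signal modulo a random subspace is a regression problem in which the signal plays the role of the noise. For independent noise, the role of Fisher information in regression is classical [8], [9], and Feng et al. [10] relate the variance of M-estimators to score matching. For i.i.d. priors and Gaussian matrices, the MMSE is also known in the proportional regime [11], [12].

The second group allows dependence and analyzes algorithms. State evolution gives the error of message passing with non-separable Lipschitz denoisers [13], [14], and score-based versions have been proposed [15]. Bayes optimality in this generality has been argued by the non-rigorous replica method [16]. These analyses describe errors of order $D$. To our knowledge, no earlier work characterizes tightness for general dependent priors.

Our results are also dual to the theorem of Sudakov [17] and Diaconis and Freedman [18], whose conditions were shown to be necessary in [19]. There, random low-dimensional *projections* are Gaussian, with variance set by the norm of the vector. Here, random low-dimensional *conditionals* are Gaussian, with precision set by the norm of the score. For product densities, a local form of this effect underlies the optimal scaling of Metropolis algorithms [20].

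### B. Our Contributions

For general priors, we prove a non-asymptotic reverse of the Bayesian CRB (Theorem 1), an exact asymptotic formula for the MMSE (Theorem 2), and a necessary and sufficient condition for tightness (Theorem 3). These cover all scales from bounded $k$ to $k=o(D)$, a range that cannot be enlarged. The proofs use an entropy inequality to show that the measurements nearly determine the score. A quantitative form of Maxwell's characterization of the Gaussian then makes the posterior nearly Gaussian.

For the networks of [2], we analyze an explicit one-step estimator. Its error at any fixed signal is controlled by the score matching loss at that signal (Theorem 4). Its gap to the Bayesian CRB is controlled by the score matching error and the variance of the loss (Theorem 5).

### C. Organization

Section II gives background, and Section III states the problem and the estimator. Sections IV and V treat general priors and neural network models. Section VI gives examples, and Section VII concludes. The longer proofs are in the appendices.

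## II. Background and Preliminaries

### A. Notation

The Euclidean, spectral, and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$, and $\|\cdot\|_F$. Differential entropy, mutual information, and relative entropy are $h$, $\mathcal I$, and $\mathrm{KL}$. The scalar $G$ and the vectors $w,z$ are standard Gaussian and independent of everything else.

Throughout, $D\ge3$, and $C$ denotes a constant depending only on the parameter $K$ below. Asymptotic statements concern sequences of models with $D\to\infty$ and $K$ fixed, and $a\sim b$ means $a/b\to1$.

### B. The Bayesian CRB

Let $x\in\mathbb R^D$ have density $p$, score $s=\nabla\log p(x)$, and information $J_P=\mathbb E[ss^T]$. Unless stated otherwise, we make the following assumptions.

**Assumption II.1 (Finite Information).** The function $\sqrt p$ belongs to $H^1(\mathbb R^D)$, and units are chosen so that $\operatorname{tr}J_P=D$.

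**Assumption II.2 (Moments).** $\mathbb E\|x\|^{10}\le(KD)^5$.

Integration by parts gives
$$\mathbb E[s\,\phi(x)]=-\mathbb E[\nabla\phi(x)]\tag{1}$$
for Lipschitz $\phi$. In particular, $\mathbb E[xs^T]=-I$ and $K\ge1$.

The smoothed signal $x_t=x+\sqrt t\,w$ has score $\mathbb E[s\mid x_t]$. Our results involve two features of the prior:
$$\epsilon^2=\frac{\operatorname{Var}\|s\|}{D},\qquad \omega(t)=\frac1D\,\mathbb E\big\|s-\mathbb E[s\mid x_t]\big\|^2 .$$
The nondecreasing function $\omega$ is the fraction of Fisher information lost by smoothing. Also, $\epsilon\to0$ if and only if $\|s\|^2/D\to1$ in probability.

### C. Score Matching

For a score model $g:\mathbb R^D\to\mathbb R^D$, the score matching error and the per-sample loss are
$$L=\tfrac12\,\mathbb E\|g(x)-s\|^2,\qquad \ell(x)=\operatorname{tr}\nabla g(x)+\tfrac12\|g(x)\|^2 .$$
For Lipschitz $g$, (1) gives $\mathbb E\ell=L-D/2$ [3]. We use the normalized quantities
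$$d=-\operatorname{tr}\nabla g/D,\qquad q=\|g\|^2/D,\qquad \iota=-2\ell/D=2d-q .$$

### D. Standard Facts

We use the following results [21]–[23].

**(F1) De Bruijn's identity.** Suppose $\xi$ has finite second moment and Fisher information, with score $s_\xi$. If $\xi_t=\xi+\sqrt t\,Aw$, then
$$h(\xi_t)-h(\xi)=\tfrac12\int_0^t\mathbb E\|A^T\mathbb E[s_\xi\mid\xi_\tau]\|^2\,d\tau .$$
In particular, $F(t):=h(x_t)-h(x)=\frac D2\int_0^t(1-\omega(\tau))\,d\tau$.

**(F2) Stam and logarithmic Sobolev inequalities.** A density $f$ with finite second moment and information matrix $J$ satisfies $h(f)\ge\frac12\log\det(2\pi eJ^{-1})$ and
$$\mathrm{KL}(f\,\|\,\mathcal N(\mu,\Sigma))\le\tfrac12\,\mathbb E_f\|\Sigma^{1/2}\nabla\log f(x)+\Sigma^{-1/2}(x-\mu)\|^2 .$$

**(F3) Stein's equation.** For $1$-Lipschitz $f$ and $\sigma>0$, the equation $\sigma^2\phi'(a)-a\phi(a)=f(a)-\mathbb Ef(\sigma G)$ has a Lipschitz solution with $|\phi|\le2$.

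**(F4) The sphere.** If $\nu$ is uniform on the unit sphere of $\mathbb R^n$, then $\mathbb Ee^{\langle b,\nu\rangle}\le e^{\|b\|^2/(2n)}$. If $n\ge2$ and $f$ is $1$-Lipschitz, then $\operatorname{Var}f(\nu)\le1/(n-1)$.

## III. Problem Formulation and Proposed Estimator

We observe $U$ and
$$y=Ax+z,\qquad A=\Lambda^{1/2}U^T,\qquad\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_D)\succeq0,$$
where $U=[u_1,\dots,u_D]$ is a Haar orthogonal matrix independent of $x$. Every right-orthogonally invariant measurement matrix reduces to this form after conditioning on its singular values. Here $J_D=U\Lambda U^T$. Define
$$V_a=(aI+J_D)^{-1},\qquad v(a)=\operatorname{tr}V_a=\sum_i\frac1{a+\lambda_i},\qquad V=V_1,\qquad k=v(1).$$
We compare
$$\mathrm{crb}=\mathbb E\operatorname{tr}(J_P+J_D)^{-1}\qquad\text{and}\qquad\mathrm{mmse}=\mathbb E\|x-\mathbb E[x\mid y,U]\|^2 .$$

The number $k$ counts the directions left unresolved by the data. The prior can matter to leading order even when $k=o(D)$. In the *null-space design of order $n$*, where $n\ge1$ eigenvalues vanish and the others equal $D^2$, we have $v(a)=n/a+O(1/D)$. For a square matrix with i.i.d. $\mathcal N(0,1/D)$ entries and noise level $\tau\to0$ slowly, the quarter-circle law gives $v(a)\sim D\tau/\sqrt a$.

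Given a score model $g$, our estimator takes one Fisher scoring step from a ridge estimate:
$$x_0=V_{1/K}A^Ty,\qquad\hat a=\max\{d(x_0),1/K\},\qquad \hat x_g=x_0+V_{\hat a}\big(g(x_0)+A^T(y-Ax_0)\big).\tag{2}$$
The construction follows classical one-step estimation [24], and its use of the divergence parallels message passing [13].

For any estimator $\hat x$ with finite mean square error, we measure the gap to the bound by
$$\Gamma(\hat x)=\mathbb E\|V^{-1/2}(\hat x-x-V\Psi)\|^2,$$
where $\Psi=s+A^Tz$ is the posterior score.

**Lemma 1.** We have
$$\Gamma(\hat x)=\sum_i\big[(1+\lambda_i)\,\mathbb E\langle u_i,\hat x-x\rangle^2-1\big],$$
and each summand is nonnegative. Moreover,
$$k\le\mathrm{crb}\le\mathrm{mmse}\le\mathbb E\|\hat x-x\|^2\le k+\Gamma(\hat x),\qquad \mathbb E\,\mathrm{KL}\big(p(\cdot\mid y,U)\,\|\,\mathcal N(\hat x,V)\big)\le\tfrac12\Gamma(\hat x).$$

*Proof.* Since $\mathbb E[\Psi\mid y,U]=0$, (1) gives $\mathbb E[(\hat x-x)\Psi^T\mid U]=I$. Also $\mathbb E\langle u_i,\Psi\rangle^2=1+\lambda_i$. Hence
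$$\mathbb E\langle u_i,\hat x-x-V\Psi\rangle^2=\mathbb E\langle u_i,\hat x-x\rangle^2-(1+\lambda_i)^{-1}.$$
Summing with weights $1+\lambda_i$ gives the identity, and summing without weights gives the upper bound on the error. The inequality $\mathrm{crb}\le\mathrm{mmse}$ is the Bayesian CRB. Next, $u_i^TV_Bu_i\ge(u_i^TJ_Pu_i+\lambda_i)^{-1}$, so Jensen's inequality gives $\mathrm{crb}\ge k$. The last claim is (F2) applied to the posterior. ∎

## IV. Tightness for General Priors

This section first describes the posterior in terms of
$$\delta^2=\inf_{t>0}\Big\{\omega(t)+\frac{(k+1)\log(K+t)}{tD}\Big\}\in(0,1],$$
and then derives the main results. The quantity $\delta$ is small when the Fisher information survives smoothing at some variance much larger than $(k+1)/D$.

### A. Structure of the Posterior

We begin by showing that the measurements nearly determine the score.

**Lemma 2.** For every $t>0$,
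$$\frac1D\,\mathbb E\|s-\mathbb E[s\mid y,U]\|^2\le\omega(t)+\frac{k\log(K+t)}{tD}.$$

*Proof.* Let $y_t=Ax_t+z$. Given $U$, integration by parts shows that the score $s_y$ of $y$ satisfies $A^Ts_y=\mathbb E[s\mid y,U]$. By (F1) and Jensen's inequality,
$$\frac t2\,\mathbb E\|\mathbb E[s\mid y,U]\|^2\ge h(y_t\mid U)-h(y\mid U)=F(t)-h(x_t\mid y_t,U)+h(x\mid y,U).\tag{3}$$
The equality holds because both of its sides equal $\mathcal I(x_t;y_t\mid U)-\mathcal I(x;y\mid U)$.

Apply (F2) to each posterior, followed by the Hadamard and Jensen inequalities. This gives
$$h(x\mid y,U)\ge\frac12\sum_i\log\frac{2\pi e}{1+\lambda_i}.$$
Put $K'=K+t$, so that $\mathbb E\langle u_i,x_t\rangle^2\le K'$. Estimating each coordinate linearly and using the Gaussian maximum entropy bound gives
$$h(x_t\mid y_t,U)\le\frac12\sum_i\log\frac{2\pi e}{1/K'+\lambda_i}.$$
By convexity of $b\mapsto-\log(1-(1-1/K')b)$ on $[0,1]$,
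$$\log\frac{1+\lambda_i}{1/K'+\lambda_i}\le\frac{\log K'}{1+\lambda_i}.$$
The right side of (3) is therefore at least $\frac{tD}2(1-\omega(t))-\frac k2\log K'$. Since $\mathbb E\|s\|^2=D$, the claim follows. ∎

We next leave out two measurements, in the spirit of the cavity method (see, e.g., [11]). For $i\ne j$, let $\mathcal F$ be generated by $U$ and $(y_l)_{l\ne i,j}$. Set
$$X=[u_i,u_j]^T(x-\mathbb E[x\mid\mathcal F]),\qquad S=[u_i,u_j]^Ts,\qquad\sigma^2=\mathbb E[X_2^2\mid\mathcal F],\qquad r=X_1+\sigma^2S_1 .$$
The likelihood of the retained measurements is constant along $u_i$ and $u_j$. Hence, for Lipschitz $\phi$,
$$\mathbb E[S\,\phi(X)\mid\mathcal F]=-\mathbb E[\nabla\phi(X)\mid\mathcal F].\tag{4}$$
By Haar invariance, $\mathbb ES_1^2=\mathbb ES_2^2=1$, $\mathbb E\|X\|^{10}\le C$, and $\mathbb EX_1^2=\mathbb E\sigma^2$. Applying the Cauchy–Schwarz inequality to $\mathbb E[X_2S_2\mid\mathcal F]=-1$ gives $\mathbb E\sigma^{-2}\le1$.

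**Lemma 3.** For every $i$, there is $j\ne i$ such that $\mathbb E|r|\le C\delta$.

*Proof Sketch.* By Lemma 2 and symmetry, $\langle\nu,S\rangle$ is nearly a function of $\langle\nu,X\rangle$ for every direction $\nu$ in the plane. Increments of $S$ are therefore nearly parallel to increments of $X$, which forces a linear relation. The full proof is in Appendix A. ∎

From now on, $j$ is chosen as in Lemma 3. Put $\bar r=\mathbb E[|r|\mid\mathcal F]$. By (4),
$$\mathbb E[\sigma^2\phi'(X_1)-X_1\phi(X_1)\mid\mathcal F]=-\mathbb E[r\phi(X_1)\mid\mathcal F].$$
Thus (F3) gives, for every $1$-Lipschitz $f$,
$$\big|\mathbb E[f(X_1)-f(\sigma G)\mid\mathcal F]\big|\le2\bar r.\tag{5}$$

### B. Bayesian CRB Bounds

Our first main result reverses the Bayesian CRB.

**Theorem 1.** For every spectrum $\Lambda$,
$$\mathrm{crb}\le\mathrm{mmse}\le k\big[1+C(\epsilon+\delta^{1/6})\big]\le\mathrm{crb}\,\big[1+C(\epsilon+\delta^{1/6})\big].$$
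The expected relative entropy of the posterior with respect to $\mathcal N(\mathbb E[x\mid y,U],V)$ is at most $Ck(\epsilon+\delta^{1/6})$.

*Proof.* Fix $i$. Since $S_1=(r-X_1)/\sigma^2$, (5) gives
$$\mathbb E[|S_1|\mid\mathcal F]\le\sqrt{2/\pi}\,\sigma^{-1}+3\bar r\sigma^{-2}.$$
The event $\{\sigma<\delta^{1/3}\}$ has probability at most $\delta^{2/3}$, so it contributes at most $\delta^{1/3}$ to $\mathbb E|S_1|$. Using Lemma 3 on its complement,
$$\mathbb E|S_1|\le\sqrt{2/\pi}\,\mathbb E\sigma^{-1}+C\delta^{1/3}.$$
On the other hand, $u_i$ is uniform and independent of $s$, so
$$\mathbb E|S_1|=\frac{\mathbb E|G|}{\mathbb E\|w\|}\,\mathbb E\|s\|\ge\sqrt{2/\pi}\,(1-\epsilon^2).$$
As $\mathbb E\sigma^{-2}\le1$, these bounds give
$$\mathbb E(1-\sigma^{-1})^2\le2(1-\mathbb E\sigma^{-1})\le2\epsilon^2+C\delta^{1/3}.$$
By the Cauchy–Schwarz inequality,
$$\mathbb EX_1^2-1=\mathbb E[\sigma(\sigma+1)(1-\sigma^{-1})]\le\zeta:=C(\epsilon+\delta^{1/6}).$$

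Let $m_i=\mathbb E\operatorname{Var}(\langle u_i,x\rangle\mid y,U)$. The variable $\sqrt{\lambda_i}X_1+z_i$ is a function of $(y,U)$. Estimating $X_1$ linearly from it gives
$$m_i\le\frac{1+\zeta}{1+\lambda_i(1+\zeta)},\qquad\text{so}\qquad(1+\lambda_i)m_i-1\le\frac{\zeta}{1+\lambda_i}.$$
Summing gives $\Gamma(\mathbb E[x\mid y,U])\le k\zeta$, and Lemma 1 completes the proof. ∎

For bounded $k$, this is a Bernstein–von Mises theorem in which the prior remains in the limiting covariance. The next result gives the MMSE when the score norm does not concentrate.

**Theorem 2.** Suppose that $\delta\to0$ and that $\|s\|^2/D$ converges in law to a random variable $\alpha$. Then $\mathbb E\alpha\le1$, $\mathbb E\alpha^{-1}<\infty$, and
$$\mathrm{mmse}\sim\mathbb E\,v(\alpha)=\sum_i\mathbb E\frac1{\alpha+\lambda_i}.$$

*Proof.* See Appendix A. ∎

For the converse, we need a lower bound on the MMSE that detects loss of information under smoothing.

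**Lemma 4.** If $n\ge1$ of the $\lambda_i$ vanish, then for every $t>0$,
$$\mathrm{mmse}\ge\frac{n\,t(D-1)}{2F(t)}-tD .$$

*Proof.* Let $E$ be the span of the corresponding $u_i$. Given $U$, draw $\nu$ uniformly from the unit sphere of $E$, independently of $x$. Put $\rho=\sqrt t\,\|w\|$ and $e=\rho\nu$. Then $e$ has law $\mathcal N(0,tI)$ and is independent of $x$, so
$$F(t)\ge h(x+e\mid U)-h(x)\ge\mathcal I(\nu;x+e\mid U).$$

Let $\tilde x$ be the conditional mean of $x$ given $U$ and the projection of $x$ on $E^\perp$. Then $\mathbb E\|x-\tilde x\|^2\le\mathrm{mmse}$. The vector $b=x+e-\tilde x$ is a function of $(x+e,U)$ and satisfies
$$\mathbb E\langle\nu,b\rangle=\mathbb E\rho,\qquad\mathbb E\|b\|^2\le tD+\mathrm{mmse}.$$
The variational formula for relative entropy and (F4) give, for every $\eta$,
$$\mathcal I(\nu;x+e\mid U)\ge\eta\,\mathbb E\rho-\frac{\eta^2}{2n}(tD+\mathrm{mmse}).$$
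Optimize over $\eta$, use $(\mathbb E\rho)^2\ge t(D-1)$, and rearrange. ∎

We can now answer the question of Section I.

**Theorem 3.** Assume also that $\|J_P\|_{\rm op}\le K$, and let $1\le k_D=o(D)$. The following are equivalent.

(a) $\mathrm{mmse}\sim\mathrm{crb}$ for every sequence of spectra with $k=O(k_D)$.

(b) $\|s\|^2/D\to1$ in probability, and $\omega(c\,k_D/D)\to0$ for every fixed $c>0$.

*Proof.* Suppose (b) holds and $k\le Bk_D$. Taking $t=ck_D/D$ gives $\limsup\delta^2\le(B+1)\log(K+1)/c$ for every $c$. Hence $\delta\to0$, and Theorem 1 gives (a).

For the converse, we first show that
$$\mathrm{crb}\sim k\quad\text{whenever }k=o(D).\tag{6}$$
Consider the prior $\mathcal N(0,J_P^{-1})$, whose MMSE equals $\mathrm{crb}$. It satisfies Assumption II.2 with a larger constant, because $\operatorname{tr}J_P^{-1}\le\mathbb E\|x\|^2\le KD$. It also has $\epsilon^2\le K/D$ and $\omega(t)\le Kt$. Theorem 1, applied to this prior, proves (6).

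Now assume (a) and fix $c,c'>0$. For the null-space design of order $n=\lceil c'k_D\rceil$, (6) gives $\mathrm{mmse}/n\to1$. Take $t=2ck_D/D$. Monotonicity of $\omega$ gives $2F(t)\le tD(1-\omega(t/2)/2)$, so Lemma 4 yields
$$\limsup\frac1{1-\omega(ck_D/D)/2}\le1+\frac{2c}{c'}.$$
Letting $c'\to\infty$ proves the second condition in (b).

It follows that $\delta\to0$ for these designs. By Theorem 2, every subsequential limit $\alpha$ of $\|s\|^2/D$ satisfies $\mathbb E\alpha\le1$ and $\mathbb E\alpha^{-1}=1$. Jensen's inequality then forces $\alpha=1$ almost surely. ∎

**Remark 1.** The range $k=o(D)$ cannot be enlarged. A prior with i.i.d. coordinates from a fixed non-Gaussian law obeying our assumptions satisfies (b) at every such scale. For $\Lambda=\lambda I$ with $\lambda$ fixed, however, $k=D/(1+\lambda)$. The ratio $\mathrm{mmse}/\mathrm{crb}$ is then that of a scalar non-Gaussian problem, which exceeds one.

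## V. Attainment with Neural Network Models

We now show that the estimator (2) attains these limits under two further assumptions.

**Assumption V.1 (Model Structure).** The model $g$ is continuously differentiable and, for all $x,x'$,
$$\|g(0)\|\le K\sqrt D,\qquad\|\nabla g(x)\|_{\rm op}\le K,\qquad\|\nabla g(x)-\nabla g(x')\|_F\le K\|x-x'\|.$$

**Assumption V.2 (Bounded Support).** $\|x\|^2\le KD$ almost surely.

The feedforward networks of [2, Section V] satisfy Assumption V.1. To see this, telescope the product of layer Jacobians, bounding the one differenced factor in Frobenius norm and the others in spectral norm. The resulting constant depends on the depth, the activation constants, and the spectral norms of the weights. It does not depend on the width or on $D$.

### A. Error at a Fixed Signal

This subsection involves no prior. We take $K\ge1$, and expectations are over $U$ and $z$.

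**Lemma 5.** Suppose Assumption V.1 holds, and fix $x$ with $\|x\|^2\le KD$. Let $a=\max\{d(x),1/K\}$ and $\xi=g(x)+A^Tz$. Then
$$\mathbb E\|V^{-1/2}(\hat x_g-x-V_a\xi)\|^2\le Ck\Big[\frac{k+1}D+(a-d(x))^2\Big].$$

*Proof.* See Appendix B. ∎

**Theorem 4.** Suppose Assumption V.1 holds. For every $x$ with $\|x\|^2\le KD$ and $\iota(x)\ge2/K$,
$$\mathbb E\|\hat x_g-x\|^2\le\Big(1+C\sqrt{\tfrac{k+1}D}\Big)\operatorname{tr}\Big(-\frac{2\ell(x)}D\,I+J_D\Big)^{-1}.$$

*Proof.* Here $d\ge\iota/2\ge1/K$, so $a=d$. The arithmetic–geometric mean inequality gives $(\lambda_i+q)(\lambda_i+\iota)\le(\lambda_i+d)^2$. Therefore
$$\mathbb E\|V_d\xi\|^2=\sum_i\frac{\lambda_i+q}{(\lambda_i+d)^2}\le v(\iota).$$
Since $\iota\le2K$, we also have $k\le2Kv(\iota)$. Now apply Lemma 5, the bound $V\preceq I$, and the triangle inequality in $L^2$. ∎

Thus the normalized loss $\iota$ acts as an achievable prior information, even for a misspecified network. Related interpretations of score matching are known for infinitesimal denoising [25] and for regression with independent errors [10].

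### B. Bayesian CRB Bounds

**Theorem 5.** Under Assumptions II.1, V.1, and V.2,
$$\mathrm{crb}\le\mathrm{mmse}\le\mathbb E\|\hat x_g-x\|^2\le\mathrm{crb}\,\Big[1+C\Big(\frac{k+1}D+\frac LD+\frac{\operatorname{Var}\ell}{D^2}\Big)\Big].$$

*Proof.* Let $\phi=q-d$. On the support of $p$, we have $\|g\|\le C\sqrt D$ and $\|\nabla\phi\|\le C/\sqrt D$ almost everywhere. Applying (1) to the components of $\phi g$ gives
$$\mathbb E\big[\phi\,(D\phi+\langle g,s-g\rangle)\big]=-\mathbb E\langle g,\nabla\phi\rangle\le C .$$
By the Cauchy–Schwarz inequality, this implies
$$\mathbb E(q-d)^2\le C(1+L)/D.\tag{7}$$
Now $d=\iota+\phi$, $\mathbb E\iota=1-2L/D$, and $L\le CD$. Hence
$$\mathbb E(d-1)^2\le C\Big(\frac{1+L}D+\frac{\operatorname{Var}\ell}{D^2}\Big).$$

With $a$ and $\xi$ as in Lemma 5,
$$V^{-1/2}(V_a\xi-V\Psi)=(1-a)V^{1/2}V_a\xi+V^{1/2}(g-s).$$
The expected squared norm of this vector is at most $Ck[\mathbb E(a-1)^2+L/D]$. Both $|a-1|$ and $|a-d|$ are at most $|d-1|$, so Lemma 5 gives
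$$\Gamma(\hat x_g)\le Ck\Big[\frac{k+1+L}D+\mathbb E(d-1)^2\Big].$$
Lemma 1 completes the proof. ∎

The estimator remains optimal when the bound is not tight.

**Corollary 1.** Under the assumptions of Theorem 5, suppose $L=o(D)$. Whenever $k=o(D)$,
$$\mathbb E\|\hat x_g-x\|^2\sim\mathrm{mmse}\sim\mathbb E\,v\big(\max\{\iota(x),1/K\}\big).$$
If also $\|J_P\|_{\rm op}\le K$, then $\mathrm{mmse}\sim\mathrm{crb}$ for all such spectra if and only if $\operatorname{Var}\ell=o(D^2)$.

*Proof.* See Appendix B. ∎

**Remark 2.** The last expectation can be estimated from $N$ held-out values of the loss. Its integrand lies in $[k/(2K),Kk]$, so the relative sampling error is $O(N^{-1/2})$, uniformly in $D$. For an accurate network, the training objective of [2] therefore yields the MMSE itself.

## VI. Examples

### A. A Gaussian Mixture

Consider the denoising prior of [2], extended to dimension $D$. It has weights $0.4,0.3,0.3$ and means $-5\cdot\mathbf 1,\,0,\,5\cdot\mathbf 1$. The first covariance is $I$, and the other two have eigenvalues evenly spaced in $[1,2]$. We work in these units, since rescaling does not affect the ratios below.

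For $t\le1$, the statistic $\langle\mathbf 1,x_t\rangle$ identifies the component with exponentially small error. Up to such errors in $L^2$, the score of $x_t$ is the score of its component. Hence $\omega(t)\to0$ whenever $t\to0$. Moreover, $\|s\|^2/D$ converges in law to a variable equal to $1$ with probability $0.4$ and to $\log2$ otherwise.

For null-space designs of any order $o(D)$, Theorem 2 and (6) give
$$\frac{\mathrm{mmse}}{\mathrm{crb}}\to(0.4+0.6\log2)\Big(0.4+\frac{0.6}{\log2}\Big)\approx1.033 .$$
With no measurements, in contrast, $\mathrm{mmse}=18.55D$ and $\mathrm{crb}\le(1.3+o(1))D$, so the ratio eventually exceeds $14$. The prior term determines the bound in both cases.

### B. Smooth and Rough Priors

Suppose $p\propto e^{-H}$ satisfies Assumptions II.1 and II.2, with $\|\nabla^2H\|_{\rm op}\le K$. This Hessian bound holds for Markov random fields of bounded degree whose potentials have bounded second derivatives, whether or not they are convex. Then $\|J_P\|_{\rm op}\le K$ and $\omega(t)\le K^2t$. The bound is therefore tight for all $k=o(D)$ exactly when $\|\nabla H\|^2/D\to1$ in probability.

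Now take i.i.d. coordinates with density proportional to $e^{-a^2/2}(1+\beta\cos(a/\beta))$, where $\beta=\beta_D\to0$. After smoothing, this density is proportional to
$$e^{-a^2/(2+2t)}\Big(1+\beta\,e^{-t/(2\beta^2(1+t))}\cos\frac a{\beta(1+t)}\Big).$$
As $t\to0$, its Fisher information is $1+\frac12e^{-t/\beta^2}+o(1)$. The score norm concentrates by independence. By Theorem 3, the bound is tight at scale $k_D$ if and only if $k_D=o(\beta^2D)$. Thus tightness can end at any prescribed intermediate scale. Together with the mixture example, this shows that neither condition in (b) implies the other.

## VII. Conclusions and Future Directions

For randomly oriented, nearly complete linear measurements, we characterized the priors whose Fisher information gives the exact asymptotic MMSE. We also showed that an accurate score network attains the MMSE in one step, and that its per-sample loss reveals whether the Bayesian CRB is tight.

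The proofs use Haar invariance and a linear Gaussian likelihood. Structured operators, such as subsampled Fourier transforms, and nonlinear measurements are not covered. We also do not expect the exponent $1/6$ in Theorem 1 to be optimal.

## Appendix A. Proofs for Section IV

### Proof of Lemma 3

*Step 1: Predictability in every direction.* Deleting $y_i$ amounts to setting $\lambda_i=0$, which increases $k$ by at most one. By Lemma 2, some $j\ne i$ therefore satisfies
$$\mathbb E\operatorname{Var}\big(\langle u_j,s\rangle\mid U,(y_l)_{l\ne i}\big)\le\frac D{D-1}\,\delta^2\le2\delta^2 .$$
Given $\mathcal F$, the measurement $y_j$ is a function of $X_2$ and independent noise. Hence $\mathbb E\operatorname{Var}(S_2\mid\mathcal F,X_2)\le2\delta^2$.

Rotating $(u_i,u_j)$ within their plane by a fixed angle leaves $\mathcal F$ unchanged. It also preserves the joint law of $x$, $U$, and the retained measurements. Thus, for every unit vector $\nu\in\mathbb R^2$,
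$$\mathbb E\operatorname{Var}\big(\langle\nu,S\rangle\mid\mathcal F,\langle\nu,X\rangle\big)\le2\delta^2.\tag{8}$$

*Step 2: Parallel increments.* In Steps 2 and 3 we work conditionally on $\mathcal F$, and write $\mathsf E$ and $\mathsf{Var}$ for moments under the conditional law. By (4),
$$\mathsf ES=0,\qquad\mathsf E[SX^T]=-I,\qquad\mathsf E[S_2\mid X_1]=0.\tag{9}$$
The vector $X$ has a density. Let $f_\nu$ be the density of $\langle\nu,X\rangle$. For a bounded interval $B$, apply (4) to the primitive of $\mathbf 1_B$ with range $[-|B|/2,|B|/2]$, evaluated at $\langle\nu,X\rangle$. This gives $f_\nu\le\frac12\mathsf E\|S\|$ almost everywhere.

Let $(X',S')$ be a conditionally independent copy of $(X,S)$, and put
$$W=(S_1-S_1')(X_2-X_2')-(S_2-S_2')(X_1-X_1').$$
Parametrize pairs of distinct points by the line through them:
$$X=a\nu+b\nu^\perp,\qquad X'=a\nu+b'\nu^\perp,\qquad\nu=(\cos\varphi,\sin\varphi),\quad\varphi\in[0,\pi).$$
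The Jacobian of this change of variables is $|b-b'|=\|X-X'\|$ (the planar Blaschke–Petkantschin formula). Also, $|W|=\|X-X'\|\,|\langle\nu,S-S'\rangle|$. Integrating first over $b$ and $b'$ gives
$$\mathsf E\frac{W^2}{\|X-X'\|^3}=\int_0^\pi\!\!\int2f_\nu(a)^2\,\mathsf{Var}\big(\langle\nu,S\rangle\mid\langle\nu,X\rangle=a\big)\,da\,d\varphi\le\Theta\,\mathsf E\|S\|,$$
where
$$\Theta=\int_0^\pi\mathsf E\,\mathsf{Var}\big(\langle\nu,S\rangle\mid\langle\nu,X\rangle\big)\,d\varphi .$$
Since $\mathsf E[\|X-X'\|^3\|X'\|^2]\le8\,\mathsf E\|X\|^5$, the Cauchy–Schwarz inequality gives
$$\mathsf E|WX_2'|\le\big(8\,\Theta\;\mathsf E\|S\|\;\mathsf E\|X\|^5\big)^{1/2}.\tag{10}$$

*Step 3: The linear relation.* Expand $W$ and use (9) together with $\mathsf EX=0$. This gives
$$\mathsf E[WX_2'\mid X,S]-\mathsf E[WX_2']=-X_1-\sigma^2S_1+\mathsf E[X_1X_2]\,S_2 .$$
Conditioning on $X_1$ removes the last term, by (9). Hence
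$$\mathsf E\big|X_1+\sigma^2\,\mathsf E[S_1\mid X_1]\big|\le2\,\mathsf E|WX_2'|.\tag{11}$$

*Step 4: Averaging.* By (8), $\mathbb E\Theta\le2\pi\delta^2$. Averaging (10) over $\mathcal F$ and using Hölder's inequality gives
$$\mathbb E|WX_2'|\le C\delta\,(\mathbb E\|S\|^2)^{1/4}(\mathbb E\|X\|^{10})^{1/4}\le C\delta .$$
Moreover, (8) gives
$$\mathbb E\big[\sigma^2\,|S_1-\mathbb E[S_1\mid\mathcal F,X_1]|\big]\le(2\,\mathbb E\sigma^4)^{1/2}\delta\le C\delta .$$
Combining these two bounds with (11) yields $\mathbb E|r|\le C\delta$. ∎

### Proof of Theorem 2

Let $m_i$ be as in the proof of Theorem 1. It suffices to show that $m_i\sim\mathbb E(\alpha+\lambda_i)^{-1}$ for an arbitrary sequence of indices $i=i(D)$. Passing to a subsequence, we may assume that $\lambda=\lambda_i$ converges in $[0,\infty]$.

We first identify the law of $\sigma$. For $b\in\mathbb R$, the relation $S_1=(r-X_1)/\sigma^2$ and (5) give
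$$\big|\mathbb E[\cos(bS_1)\mid\mathcal F]-e^{-b^2/(2\sigma^2)}\big|\le\min\{2,\,3|b|\bar r\sigma^{-2}\}.$$
The right side tends to zero in mean, because $\mathbb E\bar r\to0$ and $\mathbb E\sigma^{-2}\le1$. Since $u_i$ is uniform and independent of $s$, the variable $S_1$ converges in law to $\sqrt\alpha\,G$. Thus
$$\mathbb Ee^{-b^2/(2\sigma^2)}\to\mathbb Ee^{-b^2\alpha/2}\qquad\text{for all }b.$$
By the continuity theorem for Laplace transforms, $\sigma^{-2}$ converges in law to $\alpha$. Fatou's lemma gives $\mathbb E\alpha\le1$ and $\mathbb E\alpha^{-1}\le C$.

If $\lambda\to\infty$, the claim follows from $(1+\lambda)^{-1}\le m_i\le\lambda^{-1}$ and $\lambda\,\mathbb E(\alpha+\lambda)^{-1}\to1$.

Suppose instead that $\lambda$ has a finite limit. Define
$$T=X_1-\frac{\sigma^2\sqrt\lambda\,(\sqrt\lambda X_1+z_i)}{1+\lambda\sigma^2}=\frac{X_1-\sigma^2\sqrt\lambda\,z_i}{1+\lambda\sigma^2}=\frac{r-\sigma^2\langle u_i,\Psi\rangle}{1+\lambda\sigma^2}.$$
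The first expression shows that $m_i=\mathbb ET^2-\mathbb E(\mathbb E[T\mid y,U])^2$. The second shows that $T$ is bounded in $L^4$. The third shows that $\mathbb E|\mathbb E[T\mid y,U]|\le\mathbb E|r|\to0$. Hence $\mathbb E[T\mid y,U]\to0$ in $L^2$, and
$$m_i=\mathbb E\,\frac{\mathbb E[X_1^2\mid\mathcal F]+\lambda\sigma^4}{(1+\lambda\sigma^2)^2}+o(1).$$

By (4), $\mathbb E[X_1^2\mid\mathcal F]-\sigma^2=\mathbb E[rX_1\mid\mathcal F]$. The variable $rX_1=X_1^2+\sigma^2S_1X_1$ tends to zero in probability, and it is bounded in $L^{5/4}$ by Hölder's inequality. It therefore tends to zero in $L^1$. Since $\sigma^2$ is uniformly integrable,
$$m_i=\mathbb E\frac{\sigma^2}{1+\lambda\sigma^2}+o(1)=\mathbb E\frac1{\alpha+\lambda}+o(1).$$
The limit is positive, which proves the claim. ∎

## Appendix B. Proofs for Section V

### Proof of Lemma 5

Write $d=d(x)$ and $x=\|x\|\bar x$ with $\|\bar x\|=1$. Put
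$$e=x_0-x=V_{1/K}(A^Tz-x/K),\qquad\Delta=g(x+e)-g(x)+d\,e .$$
Substitution in (2) gives
$$\hat x_g-x=V_{\hat a}\big(\xi+\Delta+(\hat a-d)e\big).$$
The matrices $V_b$ commute, and $V_b\preceq KV\preceq KI$ for $b\ge1/K$. Since $V_{\hat a}-V_a=(a-\hat a)V_{\hat a}V_a$,
$$\|V^{-1/2}(\hat x_g-x-V_a\xi)\|\le C\big[\,|\hat a-a|(\|V\xi\|+\|e\|)+|a-d|\,\|e\|+\|V^{1/2}\Delta\|\,\big].\tag{12}$$
By Assumption V.1, the function $d(\cdot)$ is bounded by $K$ and is $K/\sqrt D$-Lipschitz. Hence $|\hat a-a|\le K\|e\|/\sqrt D$.

Expand in the basis $(u_i)$, and use Minkowski's inequality with $\mathbb E\langle u_i,\bar x\rangle^4\le3/D^2$. This gives
$$\mathbb E\|V^{1/2}\bar x\|^4\le\frac{3k^2}{D^2},\qquad\mathbb E\|e\|^4+\mathbb E\|V\xi\|^4\le Ck^2,\qquad\mathbb E\langle\bar x,e\rangle^2\le\frac{Ck(k+1)}D.\tag{13}$$
These estimates handle all terms of (12) but the last. It remains to show that $\mathbb E\|V^{1/2}\Delta\|^2\le Ck(k+1)/D$.

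Write $e=\langle\bar x,e\rangle\bar x+\rho\nu$, where $\rho\ge0$ and $\nu$ is a unit vector in $\bar x^\perp$. If $\rho=0$, choose $\nu$ uniformly and independently. The law of $(V,e)$ is invariant under orthogonal maps that fix $\bar x$. Therefore $\nu$ is uniform and independent of $\rho$. Given $(\rho,\nu)$, the law of $V$ is invariant under orthogonal maps that fix both $\bar x$ and $\nu$.

Let $\Delta'=g(x+\rho\nu)-g(x)+d\rho\nu$, which is a function of $(\rho,\nu)$. Then
$$\|\Delta-\Delta'\|\le2K|\langle\bar x,e\rangle|,\qquad\|\Delta'\|\le2K\rho .$$
By (13), we may replace $\Delta$ with $\Delta'$. We split $\Delta'$ into three orthogonal components.

The component along $\bar x$ contributes at most $C\,\mathbb E[\rho^2\|V^{1/2}\bar x\|^2]\le Ck^2/D$.

For the component orthogonal to $\bar x$ and $\nu$, use conditional invariance and $\operatorname{tr}V=k$. Its contribution is at most $\frac k{D-2}\mathbb E\|\Delta'\|^2\le Ck^2/D$.

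The component along $\nu$ contributes at most $\mathbb Ef(\nu)^2$, where $f(\nu)=\langle\nu,\Delta'\rangle$. Given $\rho$, this function is $2K\rho$-Lipschitz on the sphere, so (F4) bounds its conditional variance by $C\rho^2/D$. To bound its conditional mean, apply the divergence theorem to the ball of radius $\rho$ about $x$ in the hyperplane $x+\bar x^\perp$. With $x'$ uniform on this ball,
$$\mathbb E[f\mid\rho]=\frac\rho{D-1}\,\mathbb E_{x'}\big[-D\,d(x')-\bar x^T\nabla g(x')\bar x+(D-1)d(x)\big].$$
The absolute value of this expression is at most $\rho(K\sqrt D\,\rho+2K)/(D-1)$. Thus
$$\mathbb Ef^2\le\frac CD\,\mathbb E[\rho^4+\rho^2]\le\frac{Ck(k+1)}D,$$
which completes the proof. ∎

### Proof of Corollary 1

Using $g(x_t)$ as a predictor of $s$ gives $\omega(t)\le4L/D+2K^2t$. Hence $\delta\to0$.

By (7) and $L=o(D)$, the pairwise differences of $d$, $q$, $\iota$, and $\|s\|^2/D$ tend to zero in probability. The first three variables are uniformly bounded. Pass to a subsequence along which all four converge in law to some $\alpha$. Theorem 2 gives $\mathrm{mmse}\sim\mathbb Ev(\alpha)$, and $\mathbb Ev(\alpha)\ge k$ by Jensen's inequality.

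We claim that $\alpha\ge1/K$ almost surely. Let $\chi(b)=\max\{1/K-b,0\}$ for $b\ge0$. Applying (1) to the components of $\chi(q(x))\,x$ gives
$$\mathbb E\big[\chi(q)\,(1+\langle x,s\rangle/D)\big]=O(1/D).$$
Since $\|x\|^2\le KD$, passing to the limit yields $\mathbb E[\chi(\alpha)(1-\sqrt{K\alpha})]\le0$. This proves the claim.

Consequently, $a=\max\{d,1/K\}$ differs from both $d$ and $q$ by terms that vanish in $L^2$. Lemma 5 then gives
$$\mathbb E\|\hat x_g-x\|^2=\mathbb E\sum_i\frac{q+\lambda_i}{(a+\lambda_i)^2}+o(k)=\mathbb Ev(a)+o(k).$$
The function $v/k$ is $K^2$-Lipschitz on $[1/K,\infty)$. Therefore both $\mathbb Ev(a)$ and $\mathbb Ev(\max\{\iota,1/K\})$ equal $\mathbb Ev(\alpha)+o(k)$. Every subsequence has a further subsequence of this kind, so the first assertion follows.

Finally, $\iota$ is bounded and $\mathbb E\iota\to1$. Hence $\operatorname{Var}\ell=o(D^2)$ if and only if $\|s\|^2/D\to1$ in probability. The second assertion now follows from Theorem 3. ∎
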